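\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cost}{\mathsf{L}}
\newcommand{\dreg}{\mathrm{d_{reg}}}
\DeclareMathOperator{\LM}{\mathsf{LM}}
\DeclareMathOperator{\Sym}{\mathsf{Sym}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On the Cost of the Reduced Grevlex Basis\\ in Critical Point Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

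\begin{document}
\maketitle

\begin{abstract}
Let $\delta$ be the number of critical points of a generic polynomial on the
variety defined by $p$ generic polynomials in $\Q[X_1,\ldots,X_n]$.
Spaenlehauer gave upper bounds in terms of $\delta$ for the usual solving
strategy, which computes a grevlex Gr\"obner basis and then changes the order.
We prove lower bounds for the first step. Let the degrees be bounded and let
$n\to\infty$. Then every algorithm that outputs the reduced grevlex basis needs
$\delta^2/n^{O(1)}$ multiplications and divisions in two cases: a linear
objective on a hypersurface of degree at least $3$, and any objective on a
variety of bounded dimension. The same holds for generic square systems. The
proofs use no conjecture on generic initial ideals. They show that the
coefficients of the basis, as functions of the input, span a vector space of
almost the largest possible dimension. For growing degrees, we add two
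elementary bounds, on the number of terms and on the cost of reading the input.
\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivations}

Let $1\le p<n$, and let $q$ and $\F=(f_1,\ldots,f_p)$ be generic polynomials in
$\Q[X_1,\ldots,X_n]$ of degrees $d_0\ge1$ and $d_1,\ldots,d_p\ge2$. The ideal
$\I(q,\F)$ is generated by $\F$ and the maximal minors of the Jacobian matrix of
$(q,\F)$. Its zeros are the critical points of $q$ on the variety $\F=0$. By
\cite{NR}, their number is
$$\delta=d_1\cdots d_p\sum_{i_0+\dots+i_p=n-p}(d_0-1)^{i_0}\cdots(d_p-1)^{i_p}.$$

In practice, one finds these points by computing the reduced Gr\"obner basis of
$\I(q,\F)$ for the graded reverse lexicographical (\emph{grevlex}) order, and by
converting it into a lexicographical basis \cite{FGLM}. Spaenlehauer \cite{Spa}
bounded the arithmetic cost of this strategy by
$$\delta^{O(\log A/\log G)}\qquad\text{and by}\qquad D^{O(n)}.$$
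Here $D$ bounds the degrees, and $A$ and $G$ are the arithmetic and geometric
means of $n$ numbers: $d_1,\ldots,d_p$, and $n-p$ copies of
$\max_{0\le i\le p}(d_i-1)$.

The lower bound used for comparison in \cite{Spa} is $\delta$. For bounded
degrees the input has size $n^{O(1)}$, and a lexicographical basis in shape
position has $O(n\delta)$ coefficients. So one may ask whether better algorithms
for the two steps could bring the exponent of $\delta$ close to $1$. The grevlex
basis has room for about $\delta^2$ coefficients. This alone is no obstruction,
because the coefficients could vanish or be repeated. Even the leading monomials
of the basis are not known in general.

\subsection{Main results}

Let $\cost$ be the least number of multiplications and divisions with which the
coefficients of the reduced grevlex basis of $\I(q,\F)$ can be computed for
generic input (see Section~\ref{sec:model}). Let
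$N=\sum_{i=0}^p\binom{n+d_i}{n}$ be the number of input coefficients.

\begin{theorem}\label{thm:main}
Assume that $d_0,\ldots,d_p\le D$.
\begin{itemize}
\item[(a)] If $p=1$, $d_0=1$, $d_1\ge3$ and $n>3D$, then
$$\cost\ \ge\ \delta^2/n^{D^5}-N-1 .$$
If moreover $d_1=3$, then $\cost=\Omega(\delta^2/n^3)$. Both bounds also hold
when the objective is fixed to $q=X_1$.
\item[(b)] If $p>3D$, then
$$\cost\ \ge\ (d_1\cdots d_p)^2/p^{D^5}-N-1 .$$
\end{itemize}
The same lower bounds hold for the number of nonzero terms of the basis.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $D$, assume that $d_0,\ldots,d_p\le D$, and let $n\to\infty$. Then
$\cost\ge\delta^2/n^{O(1)}$ in case (a), and also when $n-p$ is bounded. When
$n-p=o(n)$, we have $\cost\ge\delta^{2-o(1)}$. For $p=n-1$ and
$d_1=\dots=d_p=D$, we have $\cost\ge D^{2n}/n^{O(1)}$.
\end{corollary}

Hence no strategy that writes down the reduced grevlex basis can lower the
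exponent of $\delta$, or of $D^n$, to a constant smaller than $2$. The basis has
at most $n\delta(\delta+1)$ terms, so in the first two cases of the corollary its
size is determined up to a factor $n^{O(1)}$. The proof also gives a nearly
quadratic bound for generic square systems of bounded degree
(Corollary~\ref{cor:square}).

Two elementary bounds apply to every $p$ when the degrees grow. The second shows
that the exponent $\log A/\log G$ in \cite{Spa} cannot be replaced by a constant.

\begin{proposition}\label{prop:large}
\begin{itemize}
\item[(a)] For generic input, the reduced grevlex basis of $\I(q,\F)$ has at least
$\delta^2/\big((2An)^2(8\ln(2A))^n\big)$ nonzero terms. This is $\delta^{2-o(1)}$
when $n\to\infty$, $G\to\infty$ and $\log A/\log G$ is bounded.
\item[(b)] If $\max(d_1,\ldots,d_p)\ge\max(d_0,n^2)$, then computing the reduced
basis of $\I(q,\F)$ for any monomial order, from generic dense input, takes at
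least $\frac12\delta^{\log A/(4\log G)}$ arithmetic operations. The ratio
$\log A/\log G$ is unbounded in this range.
\end{itemize}
\end{proposition}

For bounded degrees, we obtain the exponent $2$ only in the cases of
Corollary~\ref{cor:main}. In particular, quadratic programming with few
constraints remains open. Theorem~\ref{thm:main} does not apply to non-reduced or
implicitly represented bases, nor to solvers that avoid the grevlex basis.

\subsection{Roadmap of the proof}

The coefficients of the basis are rational functions of the input. We call the
dimension of their linear span the \emph{rank}. A multiplication or a division
increases the dimension of the span of the computed values by at most one, so it
suffices to bound the rank from below.

We consider one square block of coefficients, near half the degree of regularity.
The monomials that index it are unknown. However, the block is the matrix of an
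operator $T$ that is defined without them, on a space that depends on only part
of the input. When this part is fixed, the unknown monomials contribute a
constant change of basis, which does not affect linear independence. We can then
degenerate all equations but one to pure powers. For a hypersurface $f=0$, the
equation that remains free is $\partial f/\partial X_n$.

After the degeneration, $T$ is essentially the inverse of a symmetric bilinear
form on a subspace of a monomial complete intersection. Each way $\pi$ of pairing
most of the variables defines a vector $v_\pi$. We choose the free equation so
that the form degenerates exactly along certain multiples of $v_\pi$. The residue
of the inverse is then a fixed tensor times $v_\pi\otimes v_\pi$. By Schur--Weyl
duality, these residues span a space of dimension $\delta^2/n^{O(1)}$.

\subsection{Related works}

Faug\`ere, Safey El Din and Spaenlehauer \cite{FSS} proved a bound polynomial in
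$\delta$ for $q=X_1$ and constraints of equal degrees, and \cite{Spa} treats mixed
degrees. Gopalakrishnan, Neiger and Safey El Din \cite{GNS} improved the first
step by predicting reductions to zero. Berthomieu, Bostan, Ferguson and Safey El
Din \cite{BBFS} analysed the second step under a variant of Fr\"oberg's
conjecture. For square systems, see \cite{BFS,FM}. These works give upper bounds.
Homotopy algorithms such as \cite{HSSV} do not compute a grevlex basis.

Less is known about the size of generic bases. In two variables, van der Hoeven
and Larrieu \cite{HL} avoid the size of the expanded basis by using a concise
representation. Gopalakrishnan \cite{Gop} bounded from below the size of the dense
representation of the grevlex basis of comaximal determinantal ideals, assuming
that the initial ideal is reverse lexicographic. Jonsson Kling, Lundqvist,
Mohammadi and Orth \cite{JLMO} recently conjectured that, for generic forms, each
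element of the reduced grevlex basis involves all standard monomials of its
degree. They proved this in two variables, and showed that it implies the
conjectures of Moreno-Soc\'ias and Fr\"oberg. We prove none of these conjectures.
On the other hand, nonvanishing of the coefficients would not by itself bound the
number of arithmetic operations. We know of no earlier unconditional, nearly
quadratic lower bound on this number for generic systems.

The tools are classical. The dimension bound for algebraic computations is in
\cite[Ch.~4]{BCS}. The Lefschetz property of monomial complete intersections is
due to Stanley \cite{Sta} and Watanabe \cite{Wat}. Its consequence for the
staircase (Lemma~\ref{lem:stair}) goes back to Moreno-Soc\'ias \cite{MS}; see also
\cite{HW}. The vectors $v_\pi$ are valence bond states, and the idea of isolating
such a state as the kernel of an operator comes from quantum spin chains
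\cite{AKLT}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the model and defines the middle block.
Section~\ref{sec:rank} bounds its rank and proves Theorem~\ref{thm:main}.
Section~\ref{sec:large} proves Proposition~\ref{prop:large}. One proof from
Section~\ref{sec:rank} is deferred to Section~\ref{sec:radical}.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Notations}

The grevlex order has $X_1\succ\dots\succ X_n$. The \emph{staircase} of an ideal
is the set of monomials outside its initial ideal. For square systems we write
the variables as $Y_1\succ\dots\succ Y_k\succ x$, and we put $E=Y_1+\dots+Y_k$.
The \emph{$Y$-degree} of a polynomial is its total degree in $Y_1,\ldots,Y_k$.

Fix integers $m_1,\ldots,m_{k+1}\ge1$, and put
$$m=m_{k+1},\quad s=\sum_{i=1}^{k+1}m_i,\quad e=\lfloor s/2\rfloor,\quad
r=s+1-2e\in\{1,2\},\quad \ell=m+1-r .$$
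A \emph{square system} is a sequence $\g=(g_1,\ldots,g_{k+1})$ in $\C[Y,x]$ with
$\deg g_i\le m_i+1$. Let $g_i^\infty$ be the part of degree $m_i+1$ of $g_i$, and
let $\bar g_i=g_i^\infty(Y,0)$. We use the three algebras
$$R=\C[Y,x]/\langle\g\rangle,\qquad \cA=\C[Y,x]/\langle\g^\infty\rangle,\qquad
\cB=\C[Y]/\langle\bar\g\rangle=\cA/x\cA .$$

\subsection{Genericity}

A property is \emph{generic} if it holds on a nonempty Zariski open set of
parameters. Suppose that the generators of an ideal depend polynomially on a
point of an affine space. On a nonempty open set the staircase is constant, and
the coefficients of the reduced basis are rational functions of the parameters.
The \emph{rank} of a set of these coefficients is the dimension of their linear
span over $\C$. It equals the dimension of the span of the vectors of their
values, taken at the points of any nonempty open set. For functions defined over
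$\Q$, the span over $\Q$ has the same dimension.

\subsection{Complexity model}\label{sec:model}

For given $n$ and given degrees, an algorithm is a finite computation tree. It
starts from the $N$ input coefficients and from rational constants, performs the
operations $+,-,\times,\div$, and may branch on comparisons. Each leaf lists the
monomials of the basis, together with an available value for each coefficient.
The output must be correct at all rational points of some nonempty open set. The
cost is the maximum over all paths.

\begin{lemma}\label{lem:model}
If some set of coefficients of the basis has rank $\rho$, then the generic basis
has at least $\rho$ nonzero terms, and every algorithm makes at least $\rho-N-1$
multiplications and divisions.
\end{lemma}

\begin{proof}
The first claim is clear. Some leaf is reached by a Zariski dense set of inputs.
Along its path all values are rational functions of the input, and by density the
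outputs are the generic coefficients. Each value is a $\Q$-linear combination of
$1$, the inputs, and the results of the multiplications and divisions on the path.
\end{proof}

\subsection{Algebraic structure of Lefschetz systems}

We say that $\g$ is a \emph{Lefschetz system} if $\cA$ is finite-dimensional and
$x^{s-2i}:\cA_i\to\cA_{s-i}$ is bijective for $0\le i\le e$. This is an open
condition. For such a system $\g^\infty$ is a regular sequence. Hence $\cA$ has
top degree $s$, and it is the graded algebra associated with the degree
filtration of $R$.

\begin{lemma}\label{lem:stair}
Let $\g$ be a Lefschetz system. Let $\Lambda$ be a set of forms in $\C[Y]$ that
is a basis of $\cB$, and put
$$\Sigma=\{\nu x^j\mid \nu\in\Lambda,\ 0\le j\le s-2\deg\nu\}.$$
For each $i$, the elements of degree at most $i$ of $\Sigma$ are a basis of the
image in $R$ of the polynomials of degree at most $i$. If $\Lambda$ is the
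staircase of $\langle\bar\g\rangle$, then $\Sigma$ is the staircase of
$\langle\g\rangle$, and each $\nu x^r$ with $\nu\in\Lambda$ of degree $e$ is the
leading monomial of an element of the reduced basis.
\end{lemma}

\begin{proof}
Let $i\le e$. Multiplication by $x$ is injective on $\cA$ in degrees below $i$.
So the forms $\nu x^{i-\deg\nu}$ with $\deg\nu\le i$ are a basis of $\cA_i$, and
their products with $x^{s-2i}$ are a basis of $\cA_{s-i}$. These are the elements
of $\Sigma$ of degrees $i$ and $s-i$. This proves the first claim.

The ideals $\langle\g\rangle$ and $\langle\g^\infty\rangle$ have the same initial
ideal. As the order is grevlex, it contains the initial ideal of
$\langle\bar\g\rangle$. Let $\nu\in\Lambda$ have degree $i$. In $\cA$, the
monomial $\nu x^{s-2i+1}$ is a combination of elements of $\Sigma$ of degree
$s-i+1$. These have $Y$-degree less than $i$, so they are smaller monomials.
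Hence the staircase is contained in $\Sigma$, and the two sets are equal because
both are bases. Finally, if $\deg\nu=e$, then $\nu x^r\notin\Sigma$ and all its
proper divisors lie in $\Sigma$.
\end{proof}

\begin{definition}
Let $\g$ be a Lefschetz system, and let $\nu,\nu'$ run through the monomials of
degree $e$ in the staircase of $\langle\bar\g\rangle$. The \emph{middle block} is
the square matrix formed by the coefficients of $\nu'$ in the normal forms of
$\nu x^r$.
\end{definition}

Up to sign, its entries are coefficients of elements of degree $e+r$ of the
reduced basis. We now describe it without the staircase. Let $U\subset R$ be the
image of the polynomials of degree at most $e+r$ and of $Y$-degree less than $e$.

\begin{lemma}\label{lem:T}
Let $\g$ be a Lefschetz system. For $b\in\cB_e$ and $0\le j\le r$, the product
$bx^j$ is well defined in $R/U$. There are unique endomorphisms
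$T_0,\ldots,T_{r-1}$ of $\cB_e$ such that
$$bx^r\equiv\sum_{j<r}T_j(b)\,x^j \pmod U\qquad\text{for all }b\in\cB_e .$$
The middle block is the matrix of $T:=T_0$ in the staircase basis of $\cB_e$.
\end{lemma}

\begin{proof}
The polynomial $g_i-\bar g_i$ has $Y$-degree at most $m_i$. So a form of degree
$u$ in $\langle\bar\g\rangle$ is equal in $R$ to a polynomial of degree at most
$u$ and of $Y$-degree less than $u$. This proves the first claim. By induction on
the $Y$-degree, it also shows that $U$ is spanned by the $\nu x^j$ with
$\nu\in\Lambda$, $\deg\nu<e$ and $j\le e+r-\deg\nu$. These lie in $\Sigma$, since
$e+r-\deg\nu\le s-2\deg\nu$. The other elements of $\Sigma$ of degree at most
$e+r$ are the $\nu x^j$ with $\deg\nu=e$ and $j<r$. The remaining claims now
follow from Lemma~\ref{lem:stair}.
\end{proof}

\section{The Lefschetz decomposition and the rank of the middle block}
\label{sec:rank}

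\subsection{Preliminaries on monomial complete intersections}\label{sec:strings}

Let $\cC=\C[Y]/\langle Y_1^{m_1+1},\ldots,Y_k^{m_k+1}\rangle$ and
$\sigma=m_1+\dots+m_k$. Write $\int a$ for the coefficient of $\prod Y_i^{m_i}$ in
$a\in\cC$. The bilinear form $\int ab$ is nondegenerate, and orthogonality refers
to it. A \emph{string of weight $j$} is the span of $a,Ea,\ldots,E^ja$, where the
\emph{generator} $a$ is homogeneous of degree $(\sigma-j)/2$, with $E^{j+1}a=0$
and $\int E^ja^2\ne0$.

Multiplication by $E$ and the sum of the operators
$Y_i^u\mapsto u(m_i-u+1)Y_i^{u-1}$ make $\cC$ a tensor product of irreducible
$\mathfrak{sl}_2$-modules \cite{Sta,Wat}. The Lefschetz decomposition and the
Clebsch--Gordan rule give the following facts.
\begin{itemize}
\item[(S1)] The maps $E^j:\cC_{(\sigma-j)/2}\to\cC_{(\sigma+j)/2}$ are bijective.
The space $\cC$ is an orthogonal direct sum of strings, and so is each graded
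$E$-stable orthogonal direct summand of it.
\item[(S2)] The weights that occur in $\cC$ are the integers $j\ge0$ with
$j\equiv\sigma\pmod2$ and $2\max_{i\le k} m_i-\sigma\le j\le\sigma$.
\item[(S3)] In $\cC_{J,j}=\C[w,z]/\langle w^{J+1},z^{j+1}\rangle$, with $E=w+z$,
there is one string of weight $J+j-2i$ for each $0\le i\le\min(J,j)$. It is
generated by
$$a_i=\sum_{u=0}^i(-1)^u\binom iu(J-u)!\,(j-i+u)!\;w^uz^{i-u}.$$
\end{itemize}

We have $\sigma=s-m=2e-\ell$. Put
$$P=\{a\in\cC_{(\sigma-\ell)/2}\mid E^{m+1}a=0\}.$$
Given a decomposition into strings, $P$ has the following basis: the generators
of weight $\ell$ and, if $r=2$, the vectors $Eb$ for the generators $b$ of weight
$\ell+2$. The form
$$Q_*(a,b)=\int E^\ell ab$$
on $P$ is diagonal in this basis, and it is nondegenerate.

Let $\alpha=(\alpha_1,\ldots,\alpha_r)$, where $\alpha_j\in\C[Y]$ is a form of
degree $m+1-j$. Thus $\alpha_r$ has degree $\ell$. We define a symmetric bilinear
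form on $P$ by
$$Q_\alpha(a,b)=\begin{cases}
\int\alpha_1ab&\text{if }r=1,\\[2pt]
\int\alpha_2ab-\int(\alpha_1b)\,E^{-(m+1)}(\alpha_1a)&\text{if }r=2.
\end{cases}$$
For $r=2$, the element $\alpha_1a$ has degree $(\sigma+m+1)/2$, so
$E^{-(m+1)}(\alpha_1a)$ is defined by (S1). With $m$ and $r$ fixed, these
definitions make sense in every monomial complete intersection whose top degree
has the parity of $\ell$.

When $Q_\alpha$ is nondegenerate, we view its inverse $P^*\to P$ as an element of
$P\otimes P$. Let $W\subset P\otimes P$ be the span of all these inverses.

\subsection{Degeneration to pure powers}

\begin{definition}
Let $\g(\lambda,\theta)$ be a family of square systems that depends polynomially
on $(\lambda,\theta)$. Here $\lambda$ runs through an affine space, and $\theta$
runs through the polynomials in $\C[Y,x]$ of degree at most $m+1$ and of
$Y$-degree at most $m$. The family is \emph{admissible} if
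\begin{itemize}
\item[(i)] $\bar\g(\lambda,\theta)$ does not depend on $\theta$;
\item[(ii)] there is a $\lambda_0$ such that
$\g(\lambda_0,\theta)=(Y_1^{m_1+1},\ldots,Y_k^{m_k+1},E^{m+1}+\theta)$ for all
$\theta$.
\end{itemize}
\end{definition}

An admissible family contains the system
$(Y_1^{m_1+1},\ldots,Y_k^{m_k+1},(E-x)^{m+1})$. This is a Lefschetz system, by
(S1) in the variables $Y_1,\ldots,Y_k,x-E$, whose sum is $x$. So the generic
member of the family is a Lefschetz system and has a middle block.

\begin{proposition}\label{prop:degen}
The entries of the middle block of an admissible family have rank at least
$\dim W$.
\end{proposition}

\begin{proof}
We first compute $T$ at $\lambda_0$. There $R=\cC[x]/\langle g_{k+1}\rangle$ and
$\cB_e=\cC_e/E^{m+1}\cC_{e-m-1}$. Since $P\subset\cC_{e-\ell}$ is the orthogonal
of $E^{m+1}\cC_{e-m-1}$, the form $\int ab$ identifies $\cB_e$ with $P^*$. Take
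$$g_{k+1}=E^{m+1}+\alpha_1x+\dots+\alpha_{m+1}x^{m+1}-E^\ell,$$
where the $\alpha_j$ are generic forms of degree $m+1-j$ in $Y$. This gives a
Lefschetz system. Let $a\in P$. If $r=1$, the relation $a\,g_{k+1}=0$ reads
$$(\alpha_1a)\,x\equiv E^\ell a\pmod U .$$
If $r=2$, put $a'=E^{-(m+1)}(\alpha_1a)$. Then $a'E^\ell$ has degree $e-1$, and
the relation $(a-a'x)\,g_{k+1}=0$ reads
$$(\alpha_2a-\alpha_1a')\,x^2\equiv E^\ell a\pmod U .$$
In both cases $T\circ Q_\alpha=Q_*$ as maps $P\to P^*$. Hence $Q_\alpha$ is
invertible and $T=Q_*\circ Q_\alpha^{-1}$. The generic $Q_\alpha^{-1}$ span $W$.
So there are $\theta_1,\ldots,\theta_\rho$, with $\rho=\dim W$, such that the
systems $\g(\lambda_0,\theta_i)$ are Lefschetz and the operators
$T(\lambda_0,\theta_i)$ are linearly independent.

Next, choose a set $\Lambda$ of forms that is a basis of $\cB$ at $\lambda_0$. Let
$\Omega$ be the open set of the $(\lambda,\theta)$ at which $\g$ is Lefschetz and
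$\Lambda$ is a basis of $\cB$. On $\Omega$, the space of polynomials of degree at
most $e+r$ is the direct sum of the span of the elements of $\Sigma$ that it
contains and of $\sum_i g_i\,\C[Y,x]_{\le e+r-m_i-1}$. By Cramer's rule, the
matrix of $T$ in the basis given by $\Lambda$ is regular on $\Omega$.

The independence of these matrices at $(\lambda,\theta_1),\ldots,
(\lambda,\theta_\rho)$ is therefore a nonempty open condition on
$(\lambda,\theta_1,\ldots,\theta_\rho)$. Choose such a tuple with each
$(\lambda,\theta_i)$ generic. By (i), the $\rho$ systems have the same algebra
$\cB$, with the same staircase. Their operators $T$ are independent, so their
middle blocks are independent by Lemma~\ref{lem:T}.
\end{proof}

\subsection{Pairings of the variables}

Assume that $m_1,\ldots,m_{k+1}<D$ and $k\ge3D$. Set aside the variables
$Y_1,\ldots,Y_{2D}$. Then, for each $\mu\in\{1,\ldots,D-1\}$, set aside at most one
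more variable, so that the number of remaining $Y_i$ with $m_i=\mu$ is an even
number $2t_\mu$. At most $3D-1$ variables are set aside. Write
$\cC=\cC^0\otimes\mathcal D$, where $\cC^0$ involves these variables and
$\mathcal D$ the remaining ones.

Let $P^0\subset\cC^0$ be the span of the generators of the strings of weight
$\ell$ of $\cC^0$. The top degree of $\cC^0$ is at least $2D$ and has the parity
of $\ell$. Hence $P^0\ne0$ by (S2).

A \emph{pairing} $\pi$ is a partition of the remaining variables into pairs
$\{Y_i,Y_j\}$ with $i<j$ and $m_i=m_j$. We put
$$v_\pi=\prod_{\{Y_i,Y_j\}\in\pi}\ \sum_{u=0}^{m_i}(-1)^uY_i^uY_j^{m_i-u}
\ \in\mathcal D .$$
By (S3), each factor generates the string of weight $0$ of its pair. So it is
killed by $Y_i+Y_j$, and $\int v_\pi^2\ne0$ in $\mathcal D$.

\begin{proposition}\label{prop:radical}
For every pairing $\pi$ there is an $\alpha$ such that the radical of $Q_\alpha$
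is exactly $P^0v_\pi$.
\end{proposition}

\begin{proof}
See Section~\ref{sec:radical}.
\end{proof}

{\bf Example.} The mechanism already appears for four quadrics in four variables.
Here $k=3$ and $m=r=\ell=1$. The space $P$ consists of the linear forms
$a=c_1Y_1+c_2Y_2+c_3Y_3$ with $c_1+c_2+c_3=0$. For $\alpha_1=Y_2+Y_3$ we find
$Q_\alpha(a,a)=2c_1(c_2+c_3)=-2c_1^2$. The radical is spanned by $Y_3-Y_2$, and
$Q_\alpha^{-1}$ has a pole whose residue is a multiple of $(Y_3-Y_2)^{\otimes2}$.
The three pairs of variables give three independent residues.

\begin{theorem}\label{thm:rank}
Assume that $m_1,\ldots,m_{k+1}<D$ and $k\ge3D$. The entries of the middle block
of an admissible family have rank at least
$$k^{-D^5}\prod_{i=1}^{k+1}(m_i+1)^2 .$$
If $m_1\le2$ and $m_2=\dots=m_{k+1}=1$, the rank is $\Omega(4^k/k^3)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:degen}, it suffices to bound $\dim W$. Let $\pi$ be a
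pairing, put $K=P^0v_\pi$, and take $\alpha$ from Proposition~\ref{prop:radical}.
On $K\cong P^0$, the form $Q_*$ is $\int v_\pi^2$ times a nondegenerate form that
does not depend on $\pi$. Hence $P=K\oplus K'$, where $K'$ is the
$Q_*$-orthogonal of $K$. Both $Q_*$ and $Q_\alpha$ are block diagonal for this
decomposition, and $Q_\alpha$ is nondegenerate on $K'$.

Replacing $\alpha_r$ by $\alpha_r+\varepsilon E^\ell$ turns $Q_\alpha$ into
$Q_\alpha+\varepsilon Q_*$. So $W$ contains
$$\lim_{\varepsilon\to0}\varepsilon\,(Q_\alpha+\varepsilon Q_*)^{-1}
=(Q_*|_K)^{-1}=\frac{1}{\int v_\pi^2}\;\Xi\otimes v_\pi\otimes v_\pi ,$$
where $\Xi\in P^0\otimes P^0$ is nonzero and independent of $\pi$. Therefore
$\dim W$ is at least the dimension of the span of the tensors
$v_\pi\otimes v_\pi$.

This span is the tensor product of the corresponding spans for the different
values of $\mu$. Fix $\mu$ and put $t=t_\mu$. Let $V=\C[y]/\langle y^{\mu+1}\rangle$
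and $M=V\otimes V$. Grouping the factors by variable, we view
$v_\pi\otimes v_\pi$ as an element of $M^{\otimes2t}$. It is obtained by placing
on each pair of $\pi$ the same nondegenerate symmetric tensor of $M\otimes M$.

Use this tensor to identify $M$ with $M^*$. The pairings that match the first $t$
variables with the last $t$ then become the operators that permute the factors of
$M^{\otimes t}$. By Schur--Weyl duality \cite{GW}, we have
$M^{\otimes t}=\bigoplus_\eta S_\eta\otimes M_\eta$. The permutations span
$\bigoplus_\eta\mathrm{End}(S_\eta)$, and their commutant is
$\bigoplus_\eta\mathrm{End}(M_\eta)=\Sym^t(\mathrm{End}\,M)$. The Cauchy--Schwarz
inequality gives
$$\sum_\eta(\dim S_\eta)^2\ \ge\ \frac{(\dim M)^{2t}}{\dim\Sym^t(\mathrm{End}\,M)}
\ \ge\ \frac{(\mu+1)^{4t}}{(t+1)^{(\mu+1)^4}}\ \ge\ \frac{(\mu+1)^{4t}}{k^{D^4}} .$$
We multiply these bounds over the $D-1$ values of $\mu$. At most $3D$ indices
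$i\le k+1$ are unpaired, and they contribute at most $D^{6D}\le k^{D^4}$ to
$\prod(m_i+1)^2$. This proves the first bound.

For the second bound take $D=3$. Only $\mu=1$ occurs, and $2t\ge k-8$. The
orthogonal group of $M=\C^2\otimes\C^2$ is generated by the image of
$\mathrm{SL}_2\times\mathrm{SL}_2$ and the exchange of the two factors. By the
first fundamental theorem of invariant theory \cite{GW}, the tensors
$v_\pi\otimes v_\pi$ span all its invariants in $M^{\otimes2t}$. These invariants
form the space $\Sym^2\mathcal H$, where
$\mathcal H=((\C^2)^{\otimes2t})^{\mathrm{SL}_2}$. The dimension of $\mathcal H$ is
the Catalan number $\binom{2t}{t}/(t+1)=\Omega(4^t/t^{3/2})$.
\end{proof}

\subsection{Complexity analysis}

\begin{corollary}\label{cor:square}
Let $p>3D$ and $2\le d_1,\ldots,d_p\le D$. For a generic system of $p$ polynomials
of these degrees in $p$ variables, the entries of the middle block have rank at
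least $(d_1\cdots d_p)^2/p^{D^5}$. For quadrics, the rank is $\Omega(4^p/p^3)$.
\end{corollary}

\begin{proof}
Take $k=p-1$ and $m_i=d_i-1$. The family of all square systems is admissible,
with $\lambda=(g_1,\ldots,g_k,\bar g_{k+1})$ and $\theta=g_{k+1}-\bar g_{k+1}$.
Apply Theorem~\ref{thm:rank}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:model}, it suffices to bound the rank.

(a) Put $d=d_1$, $k=n-1$ and $(Y,x)=(X_1,\ldots,X_n)$. We parametrize the input by
$$f_1=f(Y)+\varepsilon\int_0^x(\varphi+\theta)\,dx,\qquad
q=Y_1+c_2Y_2+\dots+c_kY_k+\varepsilon c_nx .$$
Here $f\in\C[Y]$ has degree at most $d$, and $\varphi\in\C[Y]$ is a form of degree
$d-1$. The polynomial $\theta$ has degree at most $d-1$ and $Y$-degree at most
$d-2$. Up to scaling $q$ and adding a constant to it, which do not change the
ideal, this parametrization is dominant. It therefore preserves the rank.

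Write $\partial_i=\partial/\partial Y_i$. For $\varepsilon\ne0$, the ideal
$\I(q,f_1)$ is generated by
\begin{align*}
g_i&=(\partial_if_1-c_i\partial_1f_1)/d\qquad(2\le i\le k),\\
g_n&=\varphi+\theta-c_n\partial_1f_1,\\
g_1&=f_1-Y_2g_2-\dots-Y_kg_k .
\end{align*}
This is a family of square systems with $m_1=d-1$ and $m_2=\dots=m_n=d-2\ge1$. Its
parameters are $\theta$ and $\lambda=(f,\varphi,c,\varepsilon)$.

On $x=0$ we have $f_1=f$ and $\partial_if_1=\partial_if$, so condition (i) holds.
Condition (ii) holds at $\lambda_0=(Y_1^d+\dots+Y_k^d,\,E^{d-1},\,0,\,0)$. Since
$\prod(m_i+1)=d(d-1)^{n-1}=\delta$, Theorem~\ref{thm:rank} gives both bounds. For
$q=X_1$, use the same family with $c$ fixed to $0$.

(b) Put $s=\sum_{i=1}^p(d_i-1)\ge7$. Homogenize the generators of $\I(q,\F)$ with a
variable $H$. By \cite[Cor.~5.2]{Spa}, the quotient by the homogenized generators
has the Hilbert series of its reduction modulo $H$, divided by $1-t$. So $H$ is
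not a zero divisor in it. The minors have degree $s+d_0-1\ge s$. It follows that
$\I(q,\F)$ and $\langle\F\rangle$ have the same elements of degree less than $s$.
Hence their reduced bases agree in these degrees.

The variables $H,X_n,\ldots,X_{p+1}$ form a regular sequence modulo the
homogenized system $\F$. By the properties of the grevlex order
\cite[Prop.~15.12, Thm.~15.13]{Eis}, the leading monomials of the reduced basis of
$\langle\F\rangle$ involve only $X_1,\ldots,X_p$. Moreover, setting
$X_{p+1}=\dots=X_n=0$ in this basis gives the reduced basis of the generic square
system $\F(X_1,\ldots,X_p,0,\ldots,0)$.

The middle block of this square system lies in degree
$e+r=\lceil s/2\rceil+1<s$. Up to sign, its entries are therefore coefficients of
the reduced basis of $\I(q,\F)$. Corollary~\ref{cor:square} concludes the proof.
\end{proof}

In case (a), the middle block is also a submatrix of the matrix of multiplication
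by $X_n$ in the staircase basis. So the bound applies as well to algorithms that
compute only this matrix, which is the one used by the sparse change of order
\cite{FM,BBFS}.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For fixed $D$ we have $N=n^{O(1)}$, while $\delta$ is exponential in $n$ in all the
cases considered. Moreover $\delta\le d_1\cdots d_p\cdot D^{n-p}\binom np$. The
factor $D^{n-p}\binom np$ is $n^{O(1)}$ if $n-p$ is bounded, and $2^{o(n)}$ if
$n-p=o(n)$. The claims follow from Theorem~\ref{thm:main}.
\end{proof}

\section{Growing degrees}\label{sec:large}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
(a) By \cite[Cor.~3.2 and Sec.~5]{Spa}, the initial ideal of $\I(q,\F)$ is that of
the critical ideal of the highest degree parts of $(q,\F)$, and it contains all
monomials of degree
$$\dreg=(n-p-1)\max_{0\le i\le p}(d_i-1)-n-p+d_0+2\sum_{i=1}^pd_i\ \le\ 2An .$$
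The family of these ideals is stable under linear changes of variables. So the
initial ideal is a generic initial ideal, and it is strongly stable
\cite[Sec.~15.9]{Eis}. Let $\mathcal G$ be its set of minimal generators.

The staircase contains at least $\delta/\dreg$ monomials $\nu$ that are free of
$X_n$. For each of them, let $j$ be minimal such that $\nu X_n^j$ lies in the
initial ideal. If $(\nu/X_i)X_n^j$ lay in the initial ideal, then by stability so
would $\nu X_n^{j-1}$. Hence $\nu X_n^j\in\mathcal G$, and
$|\mathcal G|\ge\delta/(2An)$.

The family of inputs is also stable under translations. The translation by $c$
replaces each element $g$ of the reduced basis by $g(X+c)$. For generic $c$, every
divisor of $\LM(g)$ occurs in $g(X+c)$. So the generic basis has at least
$\sum_{u\in\mathcal G}\tau(u)$ terms, where $\tau(u)$ is the number of divisors of
the monomial $u$.

Put $y=1-1/(2A)$. Then $y\ge1/2$ and $y^{-2A}\le4$, so
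$$\sum_{u\in\mathcal G}\frac1{\tau(u)}
\le y^{-2An}\Big(\sum_{i\ge0}\frac{y^i}{i+1}\Big)^n
= y^{-2An}\Big(\frac{\ln(2A)}{y}\Big)^n\le(8\ln(2A))^n .$$
By the Cauchy--Schwarz inequality,
$\sum_{u\in\mathcal G}\tau(u)\ge|\mathcal G|^2/(8\ln(2A))^n$. The asymptotic form
follows from $\delta\ge G^n$.

(b) Let $f_i$ be a constraint of maximal degree $D\ge n^2$. The reduced basis
depends on the coefficient of every monomial $u$ of $f_i$. Otherwise $u$ would lie
in the generic ideal, whereas after a generic translation no critical point has a
zero coordinate. The basis is unchanged when $f_i$ is scaled, so no output is
equal to a coefficient of $f_i$. Hence, on the path of Lemma~\ref{lem:model},
every coefficient of $f_i$ is an operand. The path thus has at least
$\frac12\binom{n+D}{n}$ operations.

Here $G\ge2$ and $A\le D$, and $\delta\le\binom npG^n\le G^{2n}$. Therefore
$$\binom{n+D}{n}\ge(D/n)^n\ge A^{n/2}\ge\delta^{\log A/(4\log G)} .$$
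Finally, take $n\ge4$, $p=n-1$, $d_p=2^n$, and all other degrees equal to $2$. Then
$G<8$ and $A\ge2^n/n$, so the ratio is unbounded.
\end{proof}

\section{Proof of Proposition~\ref{prop:radical}}\label{sec:radical}

We first treat two variables. In the next lemma, $P$ and $Q_\alpha$ are formed in
the algebra $\cC_{J,j}$ of (S3).

\begin{lemma}\label{lem:two}
Let $J\ge2$ and $j\ge0$, with $J+j\equiv\ell\pmod2$. There is a tuple $\alpha$ of
forms in $\C[w,z]$ such that $w$ divides $\alpha_r$ and $Q_\alpha$ is
nondegenerate.
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the generators of weights $\ell$ and $\ell+2$ given by (S3),
when they exist. A basis of $P$ consists of $a$ and, if $r=2$, of $Eb$, where
missing vectors are omitted.

\emph{Case 1: $\ell\ge1$, or $a$ does not exist.} If $a$ does not exist, put
$\alpha_r=0$. Otherwise $a=a_i$ with $2i=J+j-\ell$. The coefficients of $a_i$ are
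nonzero and alternate in sign. So every monomial $w^uz^{2i-u}$ with $0\le u\le2i$
occurs in the polynomial $a_i^2$. For $u=\max(0,J-\ell)$ we have $u+1\le J$ and
$2i-u\le j$. Hence $wa^2\ne0$ in $\cC_{J,j}$. By duality there is a form $\beta$ of
degree $\ell-1$ with $\int\beta wa^2\ne0$, and we put $\alpha_r=\beta w$.

This settles $r=1$. For $r=2$, put $\alpha_1=\gamma E^m$ with $\gamma\in\C$. Since
$\ell=m-1$, we have $E^ma=0$. So the second term of $Q_\alpha$ contributes only to
the entry $(Eb,Eb)$, where it equals $-\gamma^2\int E^{m+1}b^2$. This integral is
nonzero. Hence $Q_\alpha$ is nondegenerate for generic $\gamma$.

\emph{Case 2: $\ell=0$ and $a$ exists.} Then $m=1$, $r=2$ and $j=J$. We have
$a=a_J$ and $b=a_{J-1}$. Put $c=a_{J-2}$, and take $\alpha_1=w-z=2w-E$ and
$\alpha_2=0$. Since $Ea=0$ and $z^J$ occurs in $a$, we have
\begin{equation}\label{eq:nonzero}
\alpha_1^2a=4w^2a\ne0 .
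\end{equation}
In degree $J+1$, the kernel of $E$ is spanned by $E^2b$, and the kernel of $E^2$ is
spanned by $E^2b$ and $E^3c$. So $\alpha_1a=\kappa E^2b$ for a scalar $\kappa$, and
$\alpha_1Eb$ is a combination of $E^2b$ and $E^3c$.

The exchange of $w$ and $z$ fixes $E$, changes the sign of $\alpha_1$, and
multiplies $a_i$ by $(-1)^i$. Hence $\alpha_1Eb=\kappa'E^3c$ for a scalar $\kappa'$.
Now $\alpha_1^2a=\kappa\kappa'E^4c$, so $\kappa\kappa'\ne0$ by \eqref{eq:nonzero}.
Distinct strings are orthogonal. In the basis $(a,Eb)$, the form $Q_\alpha$ is
therefore diagonal, with nonzero entries $-\kappa^2\int E^2b^2$ and
$-\kappa'^2\int E^4c^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radical}]
Number the pairs of $\pi$ from $1$ to $t$, and write
$\cC=\cC^0\otimes\cC^1\otimes\dots\otimes\cC^t$ accordingly. Let $w_i$ be the sum of
the two variables of the $i$-th pair, and let $v_i\in\cC^i$ be the corresponding
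factor of $v_\pi$. By (S3), $\cC^i=\C v_i\oplus v_i^\perp$, where $v_i^\perp$ is an
orthogonal sum of strings for $w_i$ of weights at least $2$. So $\cC$ is the
orthogonal direct sum of $\cM_0=\cC^0v_\pi$ and of the spaces
$$\cM_i=\cC^0\otimes v_1\otimes\dots\otimes v_{i-1}\otimes v_i^\perp
\otimes\cC^{i+1}\otimes\dots\otimes\cC^t\qquad(1\le i\le t).$$
These spaces are graded and stable under $E,w_1,\ldots,w_t$.

Let $S$ be the vector space of the tuples $\alpha$ whose entries are forms in
$E,w_1,\ldots,w_t$, with $\alpha_r\in\langle w_1,\ldots,w_t\rangle$. For
$\alpha\in S$, the form $Q_\alpha$ is block diagonal for the decomposition
$P=\bigoplus_i(P\cap\cM_i)$. We determine the radical of each block for generic
$\alpha\in S$.

All the $w_i$ act as zero on $\cM_0$, hence so does $\alpha_r$. If $r=1$, then
$P\cap\cM_0=P^0v_\pi$ and the block is zero. If $r=2$, then $\alpha_1$ acts on
$\cM_0$ as $\gamma E^m$, with $\gamma\ne0$ generically. In the basis of
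Section~\ref{sec:strings}, the block is then diagonal. Its entries are zero at the
generators of weight $\ell$, and equal to $-\gamma^2\int E^{m+1}b^2\ne0$ at the
vectors $Eb$. In both cases the radical of this block is $P^0v_\pi$.

Now let $i\ge1$. Put $w=w_i$ and $z=E-w_i$, and let $S_i\subset S$ be the subspace
of the tuples of forms in $w,z$ with $w$ dividing $\alpha_r$. The space $\cM_i$ is
the tensor product of $v_i^\perp$ with a graded $z$-stable orthogonal summand of the
algebra of the other variables. By (S1), it is an orthogonal sum of tensor
products of a string for $w$, of weight $J\ge2$, with a string for $z$, of some
weight $j$.

Each such product is isomorphic to $\cC_{J,j}$ as a module over $\C[w,z]$. The
isomorphism preserves the bilinear form up to a nonzero scalar, and it shifts all
degrees by $(\sigma-J-j)/2$. For $\alpha\in S_i$, the determinant of $Q_\alpha$ on
$P\cap\cM_i$ is therefore, up to a nonzero constant, a product of determinants of
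the forms in Lemma~\ref{lem:two}. By that lemma, each factor is a nonzero
polynomial on $S_i$. So the determinant is a nonzero polynomial on $S$.

For generic $\alpha\in S$, all the blocks with $i\ge1$ are thus nondegenerate, and
the radical of $Q_\alpha$ is $P^0v_\pi$.
\end{proof}

\end{document}
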